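# A Short Proof That Sampled Allocation Plans Generalize

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vee, Vassilvitskii and Shanmugasundaram showed that a publisher can serve guaranteed advertising contracts nearly optimally using one number per contract, computed from a sample of future user visits. Their sampling theorem applies to separable, scale-free, strictly convex objectives, on instances that stay feasible when demands are slightly raised. We give a short, self-contained proof of it.

The original argument lays a grid over the dual space. It therefore needs a bound on the dual variables and an estimate of how fast the allocation varies with them. We need neither. We group dual vectors by how much supply they send to each contract, and observe that the coordinatewise maximum and minimum of a group enclose all of its allocations tightly. The resulting sample size is at most the original one and does not depend on the objective function.

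**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General

**General Terms:** Algorithms, Theory

**Keywords:** Guaranteed Delivery, Sample Complexity, Gross Substitutes, Bracketing

## 1. INTRODUCTION

A publisher of display advertising sells its audience before that audience arrives. One advertiser may be promised ten million visits from readers in Chicago, and another two million from readers of the sports pages. When a Chicago reader opens a sports page, a server must choose between them at once. Over the whole campaign these choices must honor both promises, and should also minimize a cost, such as the distance from a representative mix of users.

The scenario is modeled by a bipartite graph with user visits on one side and contracts on the other. This graph is too large to optimize over, and its optimal solution would be too large to send to a server. Vee, Vassilvitskii and Shanmugasundaram [16] overcome both obstacles. They solve the problem on a sample of visits and keep only the dual variables of the contracts. These act as prices, from which a server can work out an allocation for any visit, sampled or not. Their main result [16, Theorem 3] is that, with high probability, this allocation is feasible and nearly optimal on the full graph.

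### 1.1 A shorter route to the sampling theorem

The prices are fitted to the sample, so a tail bound for one fixed allocation is not enough. The proof in [16] takes a union bound over a grid of prices, and has four components:

1. a sensitivity estimate, which sets the spacing of the grid;
2. a bound on a suitably shifted dual solution, found by following paths in the support of the optimum, which sets the extent of the grid;
3. a variance calculation and Bernstein's inequality in three regimes;
4. a perturbation theorem for the KKT conditions.

The first two put a condition number of the objective, called the *stretch*, into the sample size.

We keep the union bound but discretize deliveries instead of prices. Deliveries are bounded from the start, and they are already measured in the units in which we want the error. A single lemma (Lemma 2) then replaces the first two components. It rests on two facts: raising the prices of other contracts cannot help a given contract, and the shares of a visit sum to one. The third component becomes a Chernoff bound at one threshold, and the fourth becomes one inequality. From outside the paper we use only linear programming duality and the Chernoff bound.

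The theorem also gets stronger. Suppose that there are $n$ contracts, that contract $j$ has demand $d_j$ and eligible supply $\sigma_j$, and that demands $(1+8\varepsilon)d$ can be met, where $0<\varepsilon\le1$. Then, for failure probability $\delta$,
$$O\left(\frac{\sigma_j}{\varepsilon^2d_j}\Big(n\ln\frac{\sigma_j}{\varepsilon d_j}+\ln\frac n\delta\Big)\right)$$
samples for contract $j$ suffice, for every objective in the class of [16]. The guarantee holds for every optimal dual solution of the sampled problem, however large.

In Section 5 we derive the serving guarantee [16, Theorem 4], which needs one correction. Its cost bound holds if the server solves a one-variable equation exactly, or if costs are nondecreasing. Otherwise bisection can incur a small additive error.

### 1.2 Related work

Learning dual prices from a sample, and analyzing them by a union bound, goes back to Devanur and Hayes [6] and to [16]. We know of no later proof of the theorem of [16]. Our comparison is with its conference version, which sketches its Lemmas 2–4; we have not seen the accompanying technical report.

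For linear objectives, Feldman et al. [8] and Agrawal et al. [1] count the integral allocations that prices can induce. Hsu et al. [10] and Teng and Wang [14] bound the VC dimension or pseudo-dimension of demand. These results concern finite sets of choices, whereas here the allocation varies continuously with the prices.

The closest technique is that of Molinaro and Ravi [13] for packing linear programs. They group solutions by budget occupation and use the smallest and largest element of each group as witnesses. This is a form of *bracketing*, a classical device for uniform laws of large numbers [15]. Their witnesses come from chains, which they obtain by perturbing the columns onto a few lines. Ours come from the order on price vectors, and the instance is left unchanged.

Lemma 1 is the gross substitutes property of Kelso and Crawford [11], and taking maxima and minima of price vectors is standard in that theory [9]. That totals determine prices under substitution is also known, both for demand systems with an outside good [3] and for proportional allocation [5]. Bansil and Kitagawa [2] prove a quantitative relative in semi-discrete optimal transport: two dual vectors with nearly equal cell masses have nearly equal cells. What we add is a direct bound for a whole group of price vectors at once, and its use in the sampling theorem.

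## 2. BACKGROUND AND DEFINITIONS

The model and its terminology are those of [16].

### 2.1 Online allocation with forecast

An instance $\mathcal P=\langle G,s,d\rangle$ has a finite bipartite graph $G=(I\cup J,E)$ without isolated nodes, supplies $s_i\ge0$ for $i\in I$, and demands $d_j>0$ for the contracts $j\in J$. We write $\Gamma(\cdot)$ for neighborhoods, $n=|J|$, and $\sigma_j=\sum_{i\in\Gamma(j)}s_i$.

An *allocation* is a vector $x\in[0,1]^E$ with $\sum_{j\in\Gamma(i)}x_{ij}\le1$ for all $i$. Its *column* for contract $j$ is $x^j=(x_{ij})_{i\in\Gamma(j)}$. For any $h\in[0,1]^{\Gamma(j)}$ we put
$$s(h)=\sum_{i\in\Gamma(j)}s_ih_i ,$$
so that $s(x^j)$ is the amount delivered to $j$. The allocation is *feasible* if $s(x^j)\ge d_j$ for all $j$.

### 2.2 Objective function

An objective is *well-structured* if it is separable over the edges, has positive second derivative in each $x_{ij}$, and is scale-free, meaning that $\partial F/\partial x_{ij}=s_if_{ij}$ with $f_{ij}$ independent of $s$. Such an objective has the form
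$$F(s,x)=F(s,0)+\sum_{(i,j)\in E}s_i\,\phi_{ij}(x_{ij}),$$
where $\phi_{ij}'=f_{ij}$ is continuous and strictly increasing on $[0,1]$. Sections 3 and 4 need only this form.

### 2.3 Near-optimality

The instance $\mathcal P$ is *$\varepsilon$-feasible* if $\langle G,s,(1+\varepsilon)d\rangle$ has a feasible allocation. An allocation $x$ is *$\varepsilon$-good* for $\mathcal P$ if it is feasible for $\mathcal P$ and $F(s,x)\le F(s,x')$ for every $x'$ feasible for $\langle G,s,(1+\varepsilon)d\rangle$.

## 3. COMPACT ALLOCATION PLAN

We first recall how prices encode an allocation. For $\alpha\in\mathbb R^J$, let $\tilde x_i(\alpha)$ be the minimizer of
$$\sum_{j\in\Gamma(i)}\big(\phi_{ij}(z_j)-\alpha_jz_j\big)\quad\text{over } z\ge0,\ \ \sum_{j\in\Gamma(i)}z_j\le1. \tag{1}$$
The minimizer is unique by strict convexity, and hence continuous in $\alpha$ by compactness. This defines an allocation $\tilde x(\alpha)$ that does not depend on $s$ or $d$. It is the reconstruction function of [16], whose explicit formula appears in Section 5.

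Call $\alpha\ge0$ a *plan* for $\langle G,s,d\rangle$ if $s(\tilde x^j(\alpha))\ge d_j$ for all $j$, with equality whenever $\alpha_j>0$. In other words, a plan is a vector of optimal multipliers for the demand constraints. The following is Theorem 1 of [16].

**THEOREM 1.** *Let $F$ be well-structured. Every feasible instance has a plan, and $\tilde x(\alpha)$ is an optimal allocation for every plan $\alpha$.*

PROOF. Let $x^*$ be optimal. Then $x^*$ also minimizes the linearization of $F$ at $x^*$ over the feasible polytope. Linear programming duality gives $\alpha\ge0$, vanishing on the slack demand constraints, such that $x^*$ minimizes the linearization of
$$L(x)=F(s,x)-\sum_j\alpha_j\,s(x^j)$$
over all allocations. Since $L$ is convex, $x^*$ minimizes $L$ itself. Up to a constant, $L$ is the sum of the functions (1) with weights $s_i$. Hence $x_i^*=\tilde x_i(\alpha)$ whenever $s_i>0$, and $\alpha$ is a plan.

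For the same reason, $\tilde x(\alpha)$ minimizes $L$ for every $\alpha$ and every supply $s$. That is, every allocation $x$ satisfies Everett's inequality [7],
$$F(s,\tilde x(\alpha))-F(s,x)\le\sum_j\alpha_j\Big(s(\tilde x^j(\alpha))-s(x^j)\Big). \tag{2}$$
If $\alpha$ is a plan and $x$ is feasible, no term on the right is positive. □

### 3.1 Key property: Contracts are substitutes

It helps to treat unsold supply as one more contract. Add a contract $0$, adjacent to every supply node, with $\phi_{i0}=f_{i0}=0$, and let $K=J\cup\{0\}$. For $p\in\mathbb R^K$, let $\tilde x_i(p)$ be the unique minimizer of $\sum_k(\phi_{ik}(z_k)-p_kz_k)$ over probability vectors $z$ on $\Gamma(i)\cup\{0\}$. We set $\tilde x_{ik}(p)=0$ on non-edges.

Taking $p=(\alpha,0)$ recovers (1). The shares of each node now sum to exactly one, so adding a constant to all coordinates of $p$ does not change $\tilde x(p)$.

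**LEMMA 1.** *If $p\le q$ coordinatewise and $p_k=q_k$, then $\tilde x_{ik}(q)\le\tilde x_{ik}(p)$ for all $i\in I$.*

PROOF. Let $z=\tilde x_i(p)$ and $z'=\tilde x_i(q)$, and suppose that $z'_k>z_k$. Then $z'_l<z_l$ for some $l\ne k$. Moving mass from $k$ to $l$ cannot improve $z'$, and moving mass from $l$ to $k$ cannot improve $z$. Therefore
$$f_{ik}(z'_k)-q_k\le f_{il}(z'_l)-q_l,\qquad f_{il}(z_l)-p_l\le f_{ik}(z_k)-p_k .$$
Adding these inequalities gives
$$\big[f_{ik}(z'_k)-f_{ik}(z_k)\big]+\big[f_{il}(z_l)-f_{il}(z'_l)\big]\le p_l-q_l\le0 .$$
Both terms on the left are nonnegative. One of them is positive, since $k$ and $l$ are not both $0$. This is a contradiction. □

## 4. USING A SAMPLE OF $\mathcal P$

We now turn to the main result. Fix $0<\varepsilon\le1$ and $0<\delta<1$, and let $\mathcal P$ be $8\varepsilon$-feasible. Put
$$R_j=\frac{\sigma_j}{\varepsilon d_j}.$$
Since $\sigma_j\ge(1+8\varepsilon)d_j$, we have $R_j\ge8$.

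### 4.1 Sampling algorithm

We use the importance sampling of [16]. Starting from $\hat s=0$:

- For each $j\in J$, make $m_j$ draws from $\Gamma(j)$, choosing $i$ with probability $s_i/\sigma_j$. All draws are independent.
- Each time $i$ is drawn, add $w_i=\big(\sum_{k\in\Gamma(i)}m_k/\sigma_k\big)^{-1}$ to $\hat s_i$.

The sampled instance is $\widehat{\mathcal P}=\langle G,\hat s,\hat d\rangle$, where $\hat d=(1+4\varepsilon)d$.

The description in [16] gives the probabilities as for unit supplies, and writes the sum in $w_i$ over all of $J$. We have spelled out the unbiased version that its Lemma 4 requires. We use only that the draws are independent, that $\mathbb E\hat s=s$, and that $w_i\le\sigma_j/m_j$ for $i\in\Gamma(j)$.

**THEOREM 2.** *Let $F$ be well-structured, let $0<\varepsilon\le1$ and $0<\delta<1$, and let $\mathcal P$ be $8\varepsilon$-feasible. Suppose that for all $j$,*
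$$m_j\ \ge\ \frac{4\sigma_j}{\varepsilon^2d_j}\Big(n\ln(4R_j)+\ln\frac{3n}{\delta}\Big). \tag{3}$$
*Then, with probability at least $1-\delta$, the instance $\widehat{\mathcal P}$ has a plan, and every plan $\alpha$ for $\widehat{\mathcal P}$ has the following properties:*

- *$\tilde x(\alpha)$ is optimal for $\widehat{\mathcal P}$;*
- *$\tilde x(\alpha)$ is $8\varepsilon$-good for $\mathcal P$;*
- *$s(\tilde x^j(\alpha))\ge(1+\varepsilon)d_j$ for all $j$.*

Let us check that this contains Theorem 3 of [16], which takes
$$m_j=\frac{9n\sigma_j}{\varepsilon^2d_j}\ln\frac{3n\,\mathrm{Str}}{\delta},\qquad \mathrm{Str}=\frac{2\alpha_{\max}}{\kappa}\max_kR_k,\qquad \alpha_{\max}=2nf_{\max}.$$
Here $\kappa>0$ is the minimum of the derivatives $f'_{ij}$, and $f_{\max}$ is the maximum of the $|f_{ij}|$, over all edges and over $[0,1]$. (The absolute value is not written in [16], but its Lemma 3 uses $f_{\max}$ to bound both $f_{ij}$ and $-f_{ij}$.)

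We have $\alpha_{\max}\ge f_{ij}(1)-f_{ij}(0)\ge\kappa$, so $\mathrm{Str}\ge2R_j$. Each logarithm in (3) is therefore at most $\ln(3n\,\mathrm{Str}/\delta)$. Since $4(n+1)\le9n$, condition (3) holds. The assumption $\varepsilon\le1$ loses nothing against [16], whose case analysis needs $\varepsilon<1/12$. For $\varepsilon>1$, our proof works with the right side of (3) multiplied by $\varepsilon$.

The idea of the proof is to trap every column $\tilde x^j(\alpha)$ between two vectors from a short list that is fixed before sampling. A nonnegative weighting preserves such inequalities, so the sample only has to behave well on the list. We begin by building the list.

**LEMMA 2.** *For each $j\in J$ there is a family of at most $(4R_j)^n$ pairs $(\ell,u)$ of vectors in $[0,1]^{\Gamma(j)}$, each with $s(u)-s(\ell)\le\varepsilon d_j$, such that for every $\alpha\in\mathbb R^J$ some pair satisfies $\ell\le\tilde x^j(\alpha)\le u$.*

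PROOF. By shifting prices, it suffices to consider $p\in\mathbb R^K$ with $p_j=0$. For $k\in K$, let
$$v_k(p)=\sum_{i\in\Gamma(j)}s_i\,\tilde x_{ik}(p)$$
be the part of the supply eligible for $j$ that goes to $k$. These numbers sum to $\sigma_j$.

Let $\eta=\varepsilon d_j/n$, and give $p$ the label $(\lfloor v_k(p)/\eta\rfloor)_{k\in K\setminus\{j\}}$. A label consists of $n$ nonnegative integers with sum at most $nR_j$. The number of labels is thus at most
$$\binom{n+\lfloor nR_j\rfloor}{n}\le\big(e(1+R_j)\big)^n\le(4R_j)^n .$$

For the set $C$ of all vectors with a given label, put $\ell_i=\inf_{p\in C}\tilde x_{ij}(p)$ and $u_i=\sup_{p\in C}\tilde x_{ij}(p)$. It remains to bound $s(u)-s(\ell)$. Since $\Gamma(j)$ is finite, this quantity is the supremum of its values for finite subsets of $C$. So we may assume that $C$ is finite.

Let $p^+$ and $p^-$ be the coordinatewise maximum and minimum of $C$. Both have $j$-th coordinate $0$, so Lemma 1 gives $\tilde x^j(p^+)\le\ell\le u\le\tilde x^j(p^-)$. Hence
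$$s(u)-s(\ell)\ \le\ v_j(p^-)-v_j(p^+)\ =\ \sum_{k\ne j}\big(v_k(p^+)-v_k(p^-)\big).$$
For each $k\ne j$, choose $p,q\in C$ with $p_k=p_k^+$ and $q_k=p_k^-$. Lemma 1 gives $v_k(p^+)\le v_k(p)$ and $v_k(p^-)\ge v_k(q)$. The $k$-th term is therefore at most $v_k(p)-v_k(q)$, which is less than $\eta$ because $p$ and $q$ share a label. The sum is at most $n\eta=\varepsilon d_j$. □

Next we treat one fixed vector. We use the Chernoff bound in the following form, which follows from [12, Theorem 2.3]. Let $X$ be a sum of independent random variables with values in $[0,w]$, and let $0\le a<b$. If $\mathbb EX\le a$, then $\Pr[X\ge b]\le e^{-(b-a)^2/(2wb)}$. If $\mathbb EX\ge b$, the same bound holds for $\Pr[X\le a]$.

**LEMMA 3.** *Assume (3). Fix $j\in J$ and $h\in[0,1]^{\Gamma(j)}$ with $|s(h)-\hat d_j|\ge2\varepsilon d_j$. Except with probability at most $\delta/(3n(4R_j)^n)$, the numbers $\hat s(h)$ and $s(h)$ lie strictly on the same side of $\hat d_j$.*

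PROOF. The variable $\hat s(h)$ has mean $s(h)$. It is a sum of independent terms, one per draw, each in $[0,\sigma_j/m_j]$. Apply the Chernoff bound with $(a,b)=(\hat d_j-2\varepsilon d_j,\ \hat d_j)$ if $s(h)<\hat d_j$, and with $(a,b)=(\hat d_j,\ \hat d_j+2\varepsilon d_j)$ otherwise. As $b\le7d_j$, the failure probability is at most $\exp(-2\varepsilon^2m_jd_j/(7\sigma_j))$. By (3), this is at most the stated bound. □

The theorem now follows from a union bound.

PROOF OF THEOREM 2. Fix an allocation $\bar x$ that is feasible for demands $(1+8\varepsilon)d$. For each $j$, list the column $\bar x^j$ and both members of every pair from Lemma 2. The list has at most $3(4R_j)^n$ vectors. With probability at least $1-\delta$, the conclusion of Lemma 3 holds for every $j$ and every listed $h$ with $|s(h)-\hat d_j|\ge2\varepsilon d_j$. Assume that it does.

Since $s(\bar x^j)\ge\hat d_j+4\varepsilon d_j$, we have $\hat s(\bar x^j)>\hat d_j$ for all $j$. So $\widehat{\mathcal P}$ is feasible, and by Theorem 1 it has a plan. Let $\alpha$ be any plan for $\widehat{\mathcal P}$, and let $x=\tilde x(\alpha)$. By Theorem 1 again, $x$ is optimal for $\widehat{\mathcal P}$.

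Fix $j$, and take a pair with $\ell\le x^j\le u$. We have $\hat s(u)\ge\hat s(x^j)\ge\hat d_j$, which forces $s(u)>\hat d_j-2\varepsilon d_j$. Hence
$$s(x^j)\ge s(\ell)\ge s(u)-\varepsilon d_j>(1+\varepsilon)d_j .$$
In particular, $x$ is feasible for $\mathcal P$. If $\alpha_j>0$, we also have $\hat s(\ell)\le\hat s(x^j)=\hat d_j$, which forces $s(\ell)<\hat d_j+2\varepsilon d_j$. Hence
$$s(x^j)\le s(u)\le s(\ell)+\varepsilon d_j<(1+7\varepsilon)d_j .$$

Finally, let $x'$ be feasible for demands $(1+8\varepsilon)d$. It delivers more than $x$ to every contract with $\alpha_j>0$. So (2) gives $F(s,x)\le F(s,x')$. □

## 5. OVERALL ALGORITHM

It remains to evaluate $\tilde x_i(\alpha)$ when node $i$ arrives, which we do as in [16]. Let $\hat g_{ij}(y)$ be the minimizer of $\phi_{ij}(z)-yz$ over $z\in[0,1]$. This is the inverse of $f_{ij}$, clipped to $[0,1]$. The function
$$H_i(\beta)=\sum_{j\in\Gamma(i)}\hat g_{ij}(\alpha_j-\beta)$$
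is continuous and nonincreasing, and vanishes for large $\beta$. The algorithm has two phases.

1. *Pre-processing.* Sample $\widehat{\mathcal P}$, and store any plan $\alpha$ for it.
2. *Online.* When $i$ arrives, set $\beta_i=0$ if $H_i(0)\le1$, and otherwise solve $H_i(\beta_i)=1$. Allocate $y_{ij}=\hat g_{ij}(\alpha_j-\beta_i)$ to each $j\in\Gamma(i)$.

The equation in step 2 can be solved approximately by bisection. Start from
$$b=\max_{j\in\Gamma(i)}\big(\alpha_j-f_{ij}(0)\big),\qquad a=\max\{0,\ b-2f_{\max}\}.$$
Halve $[a,b]$ a total of $t$ times, keeping $H_i(a)\ge1\ge H_i(b)$, and use the final right endpoint as $\beta_i$. We count an evaluation of $f_{ij}$ or $\hat g_{ij}$ as one operation.

**THEOREM 3.** *Under the hypotheses of Theorem 2, with probability at least $1-\delta$ the algorithm stores $n$ numbers and satisfies the following for every arrival order.*

- *If step 2 is solved exactly, then $y$ is $8\varepsilon$-good for $\mathcal P$.*
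- *Suppose that $\kappa>0$ and that step 2 uses $t\ge\log_2\mathrm{Str}$ bisections. Then request $i$ takes time $O(t|\Gamma(i)|)$, the output $y$ is feasible for $\mathcal P$, and*
$$F(s,y)\le F(s,x')+2^{1-t}\,\frac{f_{\max}^2}{\kappa}\sum_j\sigma_j$$
*for every $x'$ feasible for demands $(1+8\varepsilon)d$. If all $f_{ij}\ge0$, the last term may be dropped, so $y$ is $8\varepsilon$-good.*

PROOF. Assume the conclusion of Theorem 2, and let $x=\tilde x(\alpha)$. With an exact $\beta_i$, the vector $y_i$ minimizes the function in (1) plus $\beta_i(\sum_jz_j-1)$ over the unit cube. The added term is zero at $y_i$, and is nonpositive on the domain of (1), which contains $y_i$. Hence $y_i=x_i$, proving the first claim.

For bisection we may assume $H_i(0)>1$. Initially $H_i(b)=0$. Also $H_i(a)\ge1$: either $a=0$, or the contract attaining the maximum in $b$ has $\alpha_j-a\ge f_{ij}(1)$. The interval therefore always contains an exact solution, and its final length is at most $2^{1-t}f_{\max}$.

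We use the right endpoint, so $y$ is an allocation. Since $\hat g_{ij}$ is nondecreasing and $(1/\kappa)$-Lipschitz,
$$0\le x_{ij}-y_{ij}\le\tau,\qquad\text{where } \tau=2^{1-t}f_{\max}/\kappa\le1/R_j .$$
Contract $j$ thus loses at most $\sigma_j/R_j=\varepsilon d_j$, which it can spare by Theorem 2. The cost rises by at most $f_{\max}\tau\sum_j\sigma_j$, and does not rise if all $f_{ij}\ge0$. □

For quadratic objectives, (1) is a continuous quadratic knapsack problem, which can be solved exactly in time $O(|\Gamma(i)|)$ [4].

Theorem 4 of [16] states that bisection gives a $9\varepsilon$-good output, with no additive term, for all well-structured objectives. We do not prove that statement, because an approximate $\beta_i$ does not suffice for it. Take one node of supply $1$ and two contracts of demand $1/20$, with $f_{i1}(z)=f_{i2}(z)=z-2$. For every $\varepsilon\le1$, the only $9\varepsilon$-good allocation is $(1/2,1/2)$. The plan is $\alpha=0$, and any value of $\beta_i$ other than exactly $3/2$ fails. This issue concerns only the root finder and does not affect the sampling theorem.

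## 6. CONCLUSION

Sampled allocation plans generalize for a reason that does not involve the size of the prices or the curvature of the objective. Prices that divide the supply eligible for a contract in nearly the same totals give that contract nearly the same visits, and there are few possible totals. This one observation replaces the grid of [16] and removes the stretch from the sample size.

Our argument relies on the invariance of the allocation under a common shift of all prices. This invariance fails when demand constraints carry edge-dependent coefficients, as in the budgeted-bidders problem, and we do not treat that extension. It would be interesting to find an equally short proof there.
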